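# The Price of an Unknown Subspace in Compressive Detection, and a Sharp Plank Theorem for Quadratic Forms

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Gaussian signal from one of $Q$ known subspace models is observed through $M$ fixed measurement devices, whose independent noises have a common unknown variance. We ask how much signal-to-noise ratio (SNR) is lost by not knowing the model, when both the devices and the detector are optimal. Performance is the exponent of the miss probability at a fixed false alarm probability, in the worst case over models whose leading modes are equally strong. For $M\ge3$, the loss factor is exactly $Q$ whenever the SNR of the leading mode is at most $(1-2/M)Q$. At every SNR it lies between $Q$ and $Q\big(1+\frac1{M(M-2)}\big)$. A measurement matrix of rank two achieves these guarantees, whatever the dimensions of the subspaces and the angles between them. For $M=2$, the loss factor tends to $Q$ at low SNR but to $1/\sin^2(\pi/2Q)$ at high SNR. The main tool is an extension of Ball's complex plank theorem from linear to quadratic forms, with the optimal constant.

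## I. Introduction

A compressive detector decides whether a signal is present from a few linear measurements. If the signal subspace is known, the measurement devices can be aimed at it. If the subspace is only known to belong to a list of $Q$ candidates, the same devices must serve all of them, and $Q$ may far exceed the number $M$ of devices.

Razavi, Valkama and Cabric [1] posed this problem for Gaussian signals in noise of unknown variance. Their design uses the strongest and weakest eigenvectors of the average signal covariance, which optimize the expected output energies. Their simulations show a loss that grows with $Q$, but leave open how much of it is unavoidable.

Two obstacles stand in the way of a better design. A matrix of small rank must collect energy from every candidate. Moreover, a signal that raises the output variance equally in all directions cannot be told from stronger noise. Every candidate must therefore produce unequal eigenvalues in the output covariance.

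We show that two measurement vectors overcome both obstacles. Each candidate can be given an eigenvalue gap of at least $1/Q$ times the gap that a dedicated design would give it. This leads to the following results on the worst-case SNR penalty, defined in (5) through the miss exponent.

- For $M\ge3$, the penalty is exactly $Q$ when the leading-mode SNR is at most $(1-2/M)Q$. It is always within a factor $1+1/(M(M-2))$ of $Q$ (Corollary 1).
- For $M=2$, the penalty has limit $Q$ at low SNR and limit $1/\sin^2(\pi/2Q)\sim4Q^2/\pi^2$ at high SNR (Theorem 4). A third device thus changes its order of growth.

We also compare with dedicated designs that exploit several signal modes. If $M$ is at least twice the largest subspace dimension $K$ and the noise variance is known, the loss is again exactly $Q$, at every SNR. An unknown variance then reduces the guaranteed exponent by at most a fraction $K/M$ (Theorem 5).

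**Related work:** Detectors for a union of subspaces are analyzed in [2] in terms of principal angles, without optimizing a compressive front end. Worst-case measurement design and minimax rates for deterministic signals appear in [3], [4]. Designs that maximize the smallest collected energy are often obtained by rounding a semidefinite relaxation [5]. The resulting bounds do not control eigenvalue gaps.

The closest mathematical results are plank theorems. Fix positive weights $w_q$ with sum one. Ball [6] proved that for any complex unit vectors $\mathbf u_q$, some unit vector $\mathbf v$ has $|\langle\mathbf v,\mathbf u_q\rangle|^2\ge w_q$ for all $q$. The analogue for values of polynomials was studied in [7], [8]. For quadratic forms $p_q$ of norm one, [8, Theorem 1.6] gives $|p_q(\mathbf v)|\ge w_q/Q^{Q-1}$. Glazyrin, Karasev and Polyanskii [9, Theorem 1.10] find a unit vector at distance at least $\sqrt{w_q/2}$ from the zeros of each $p_q$, which implies $|p_q(\mathbf v)|\ge w_q/2$. Our Theorem 1 gives $|p_q(\mathbf v)|\ge w_q$, which is optimal and contains Ball's theorem. The recent sharp inequalities of [10] concern real linear forms.

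We borrow the strategy of maximizing a weighted logarithmic objective and applying the maximum principle on a complex line. It is due to Ortega-Moreno [11] and to [9], and the version with a Gaussian factor is from [12]. Our new ingredient is the objective, which replaces $\log|p_q|$ by the potential of a semicircle law. Ball's theorem would suffice for the approximate bound in Corollary 1. We use Theorem 1 for the exact value and for the low-SNR limit with two devices.

**Notations and Mathematical Preliminaries:** Logarithms are natural. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $\|\cdot\|_F$ the Frobenius norm. The transpose $(\cdot)^T$ never includes conjugation. *Weights* are positive numbers $w_1,\dots,w_Q$ with sum one. We write $\chi(y)\triangleq y-1-\log y\ge0$. The standard matrix results we use are in [13], [14], and the maximum principle for subharmonic functions is in [15].

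**Paper Organization:** Section II defines the model and the penalty. Section III proves the plank theorem, and Section IV applies it to detection. Section V treats designs with several modes. Section VI gives examples, and Section VII concludes.

## II. System Model

We use the model of [1]. The candidates are real matrices $\mathbf H_q\in\mathbb R^{N\times K_q}$ of full column rank, for $q=1,\dots,Q$, with $1\le K_q\le N$. Put $\boldsymbol\Sigma_q\triangleq\mathbf H_q\mathbf H_q^T$ and $\rho_q\triangleq\|\mathbf H_q\|$. When present, the signal is $\mathbf H_q\mathbf x[n]$, $n=1,\dots,N_b$, with independent $\mathbf x[n]\sim\mathcal N(\mathbf 0,\sigma_x^2\mathbf I)$.

The $M\ge2$ devices are the rows of $\boldsymbol\Phi\in\mathbb R^{M\times N}$, each of norm $1/\sqrt M$. Every device has its own independent white Gaussian input noise of variance $\sigma_0^2$. Both $q$ and $\boldsymbol\Phi$ stay fixed over the $N_b$ snapshots. The measurements are then independent, with

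$$
\mathcal H_0:\ \mathbf z[n]\sim\mathcal N\Big(\mathbf 0,\frac{\sigma_0^2}{M}\mathbf I\Big),\qquad
\mathcal H_q:\ \mathbf z[n]\sim\mathcal N\Big(\mathbf 0,\frac{\sigma_0^2}{M}\mathbf C_q\Big),
\tag{1}
$$

where

$$
\mathbf C_q\triangleq\mathbf I+S\,\boldsymbol\Phi\boldsymbol\Sigma_q\boldsymbol\Phi^T,\qquad S\triangleq M\sigma_x^2/\sigma_0^2 .
$$

By the Schur–Horn theorem, any $\boldsymbol\Phi$ with $\|\boldsymbol\Phi\|_F=1$ can be multiplied on the left by an orthogonal matrix so that all its rows have norm $1/\sqrt M$. This preserves the eigenvalues of every $\mathbf C_q$. We therefore call any $M\times N$ matrix with $\|\boldsymbol\Phi\|_F=1$ a *design*.

Fix $\alpha\in(0,1)$. A detector is *valid* if its false alarm probability is at most $\alpha$ for every $\sigma_0>0$. The best miss exponent of a valid detector is given by

$$
D(\mathbf C)\triangleq\frac12\log\det\mathbf C+\frac M2\log\frac{\operatorname{trace}\mathbf C^{-1}}M
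=\min_{\tau>0}\frac12\sum_{i=1}^M\chi\Big(\frac{\tau}{1+\lambda_i}\Big),
\tag{2}
$$

where $\lambda_1\ge\dots\ge\lambda_M$ are the eigenvalues of $\mathbf C-\mathbf I$. The minimum is attained at $\tau=M/\operatorname{trace}\mathbf C^{-1}$. The following lemma records this standard fact about sphericity testing.

**Lemma 1.** *Fix a design, and let $P_{\mathrm{miss},q}$ be the miss probability under $\mathcal H_q$. Every sequence of valid detectors satisfies*

$$
\limsup_{N_b\to\infty}-\frac1{N_b}\log P_{\mathrm{miss},q}\le D(\mathbf C_q).
$$

*One sequence of valid detectors attains this exponent for all $q$, $\sigma_0$ and $\sigma_x$ simultaneously.*

*Proof.* A valid detector has level $\alpha$ when the noise variance is $\tau\sigma_0^2$. The Kullback–Leibler divergence of that null distribution from the distribution under $\mathcal H_q$ is the expression minimized in (2). Stein's lemma [16] gives the upper bound.

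For the second claim, let $\mathbf Z$ be the $M\times N_b$ data matrix and put $\mathbf W=M\mathbf Z\mathbf Z^T/\|\mathbf Z\|_F^2$. Declare a signal when $\|\mathbf W-\mathbf I\|>\eta$, where $\eta$ is the $(1-\alpha)$-quantile of this statistic under $\mathcal H_0$. The threshold does not depend on $\sigma_0$, and it tends to zero by the law of large numbers.

Under $\mathcal H_q$, integration over the radius shows that $\mathbf Z/\|\mathbf Z\|_F$ has density

$$
(\det\mathbf C_q)^{-N_b/2}\big(\operatorname{trace}(\mathbf C_q^{-1}\mathbf W)/M\big)^{-MN_b/2}
$$

with respect to the uniform distribution on the sphere. A miss implies $\mathbf W\succeq(1-\eta)\mathbf I$. Hence $P_{\mathrm{miss},q}\le(1-\eta)^{-MN_b/2}e^{-N_bD(\mathbf C_q)}$ once $\eta<1$. ∎

If the candidates have positive prior probabilities, as in [1], the best exponent of the average miss probability is therefore $\min_qD(\mathbf C_q)$.

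When $\lambda_1=x$ and all other $\lambda_i$ vanish, (2) becomes

$$
d_M(x)\triangleq\frac M2\log(1+\kappa_Mx)-\frac{M-1}2\log(1+x),\qquad\kappa_M\triangleq\frac{M-1}M.
\tag{3}
$$

This function increases from $0$ to $\infty$, with

$$
d_M'(x)=\frac{\kappa_Mx}{2(1+x)(1+\kappa_Mx)}.
\tag{4}
$$

We define the **worst-case SNR penalty** $\Gamma_{M,Q}(S)$ by

$$
\inf_{\mathbf H_1,\dots,\mathbf H_Q}\ \max_{\boldsymbol\Phi}\ \min_qD(\mathbf C_q)=d_M\Big(\frac S{\Gamma_{M,Q}(S)}\Big).
\tag{5}
$$

The infimum is over all dimensions and all candidates with $\rho_1=\dots=\rho_Q=1$. With this normalization, $\sigma_x^2/\sigma_0^2$ is the SNR of the leading mode.

For $Q=1$, aiming all devices at the leading singular vector gives $d_M(S)$, and nothing does better when $K_1=1$. Thus $\Gamma_{M,1}=1$, and $\Gamma_{M,Q}$ is the factor in SNR lost by not knowing $q$.

## III. A Plank Theorem for Quadratic Forms

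Combine two real measurement vectors into $\mathbf v=\boldsymbol\phi_1+i\boldsymbol\phi_2$. For a real symmetric $\boldsymbol\Sigma$, let $\mathbf G$ be the $2\times2$ matrix with entries $G_{jk}=\boldsymbol\phi_j^T\boldsymbol\Sigma\boldsymbol\phi_k$. Then $\mathbf v^T\boldsymbol\Sigma\mathbf v=G_{11}-G_{22}+2iG_{12}$, so

$$
|\mathbf v^T\boldsymbol\Sigma\mathbf v|=\lambda_{\max}(\mathbf G)-\lambda_{\min}(\mathbf G).
\tag{6}
$$

Making $Q$ eigenvalue gaps large thus amounts to making $Q$ complex quadratic forms large at one point.

**Theorem 1.** *For any complex symmetric $N\times N$ matrices $\mathbf B_1,\dots,\mathbf B_Q$ and any weights $w_q$, there is a unit vector $\mathbf v\in\mathbb C^N$ such that*

$$
|\mathbf v^T\mathbf B_q\mathbf v|\ge w_q\|\mathbf B_q\|,\qquad q=1,\dots,Q.
\tag{7}
$$

The forms $v_1^2,\dots,v_Q^2$ show that none of these bounds can be raised while the others are kept. Matrices of rank one give Ball's theorem.

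The proof uses the potential

$$
U(\zeta,c)\triangleq\frac2\pi\int_{-1}^1\log|\zeta^2-2cs^2|\,\sqrt{1-s^2}\,ds,\qquad\zeta,c\in\mathbb C.
\tag{8}
$$

This choice is suggested by a classical fact: a uniform ellipse and the semicircle law on its focal segment have the same exterior potential. The next lemma verifies directly what we need.

**Lemma 2.** *Let $t>0$ and $c\in\mathbb C$, and let $h$ be subharmonic on $\mathbb C$. If*

$$
tU(\zeta,c)-|\zeta|^2+h(\zeta)
$$

*attains a finite global maximum at $\zeta_0$, then $|\zeta_0^2-c|\ge t$.*

*Proof.* By rotating $\zeta$, we may assume $c\ge0$. We will find a bounded domain $\Omega$ containing $\{\zeta:|\zeta^2-c|<t\}$, and a real number $b$, such that

$$
g(\zeta)\triangleq tU(\zeta,c)-|\zeta|^2+b\operatorname{Re}\zeta^2
$$

is constant on $\partial\Omega$ and strictly smaller in $\Omega$.

This suffices. The objective is $g+\tilde h$, where $\tilde h=h-b\operatorname{Re}\zeta^2$ is subharmonic. If $\zeta_0\in\Omega$, the maximum principle gives $\zeta_1\in\partial\Omega$ with $\tilde h(\zeta_1)\ge\tilde h(\zeta_0)$. Since $g(\zeta_1)>g(\zeta_0)$, this contradicts the choice of $\zeta_0$.

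If $c=0$, then $U=\log|\zeta|^2$, and we take $b=0$ and $\Omega=\{|\zeta|^2<t\}$.

If $c>0$, write

$$
\zeta=\sqrt{2c}\,\cosh\frac{a+i\theta}2,\qquad a\ge0,\quad\theta\in\mathbb R.
$$

The curves of constant $a>0$ are confocal ellipses, and $a=0$ is their focal segment. We have

$$
\zeta^2-c=c\cosh(a+i\theta),\qquad|\zeta|^2=c(\cosh a+\cos\theta).
\tag{9}
$$

To evaluate $U$, factor $\zeta^2-2cs^2$, use the symmetry $s\mapsto-s$, and substitute $s=\cos\varphi$. This gives

$$
U=\frac1\pi\int_0^\pi\log|\zeta-\sqrt{2c}\cos\varphi|^2\,(1-\cos2\varphi)\,d\varphi.
$$

With $\omega=e^{(a+i\theta)/2}$, we have $\zeta-\sqrt{2c}\cos\varphi=\sqrt{c/2}\,\omega\,(1-e^{i\varphi}/\omega)(1-e^{-i\varphi}/\omega)$. Hence

$$
\log|\zeta-\sqrt{2c}\cos\varphi|^2=\log\frac c2+a-4\sum_{k\ge1}\frac{\operatorname{Re}\omega^{-k}}k\cos k\varphi .
$$

The series converges in $L^2(0,\pi)$ for every $a\ge0$, and only its term $k=2$ contributes to the integral. Therefore

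$$
U=\log(c/2)+a+e^{-a}\cos\theta.
\tag{10}
$$

Define $a_0>0$ by $c\sinh a_0=t$. Let $\Omega$ be the open ellipse $\{a<a_0\}$, and let $b=e^{-a_0}$. By (9),

$$
|\zeta^2-c|=c\sqrt{\sinh^2a+\cos^2\theta}\ge c\sinh a,
$$

so $\Omega$ contains $\{|\zeta^2-c|<t\}$.

Now use (9), (10) and the identity $e^{-a}\sinh a_0+e^{-a_0}\cosh a=\cosh(a_0-a)$. They give

$$
\frac gc=\text{constant}+a\sinh a_0-\cosh a+\big(\cosh(a_0-a)-1\big)\cos\theta.
$$

At $a=a_0$ this does not depend on $\theta$. For $0<a<a_0$, its derivative with respect to $a$ is

$$
\sinh a_0-\sinh a-\sinh(a_0-a)\cos\theta\ \ge\ \sinh a_0-\sinh a-\sinh(a_0-a)\ >\ 0,
$$

by the addition formula for $\sinh$. Thus $g$ has the required properties. ∎

*Proof of Theorem 1.* A zero matrix imposes no condition and may be replaced by any other, so we may assume $\|\mathbf B_q\|=1$. By the Takagi factorization, for each $q$ there are unitary coordinates $\zeta_1,\dots,\zeta_N$ on $\mathbb C^N$ in which

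$$
\mathbf v^T\mathbf B_q\mathbf v=\zeta_1^2+\sum_{j\ge2}s_j\zeta_j^2,\qquad0\le s_j\le1.
$$

Put $\ell_q(\mathbf v)=\zeta_1$ and $c_q(\mathbf v)=-\sum_{j\ge2}s_j\zeta_j^2$. Define

$$
F(\mathbf v)\triangleq\sum_{q=1}^Qw_q\psi_q(\mathbf v)-\|\mathbf v\|^2,\qquad\psi_q(\mathbf v)\triangleq U\big(\ell_q(\mathbf v),c_q(\mathbf v)\big).
\tag{11}
$$

Each $\psi_q$ is an average of logarithms of moduli of polynomials, all bounded above by $\log(2\|\mathbf v\|^2)$. It is upper semicontinuous by Fatou's lemma. By Fubini's theorem, its restriction to a complex line is subharmonic or identically $-\infty$. It is finite wherever $\ell_q\ne0$.

It follows that $F$ is upper semicontinuous, is finite somewhere, and tends to $-\infty$ as $\|\mathbf v\|\to\infty$. So $F$ attains a finite maximum at some $\mathbf v\ne\mathbf 0$. For $r>0$, (8) gives

$$
F(r\mathbf v)=F(\mathbf v)+\log r^2-(r^2-1)\|\mathbf v\|^2.
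$$

Stationarity at $r=1$ forces $\|\mathbf v\|=1$.

Fix $q$. In the coordinates belonging to $q$, replace the first coordinate of $\mathbf v$ by a variable $\zeta$ and keep the others. Along this complex line $c_q$ is constant, and

$$
F=w_qU\big(\zeta,c_q(\mathbf v)\big)-|\zeta|^2+h(\zeta)
$$

with $h$ subharmonic. The maximum occurs at $\zeta=\ell_q(\mathbf v)$. Lemma 2 gives $|\ell_q(\mathbf v)^2-c_q(\mathbf v)|\ge w_q$, which is (7). ∎

## IV. Optimal Compressive Detection on a Finite Union

### A. Rank-Two Design

Apply Theorem 1 with $\mathbf B_q=\boldsymbol\Sigma_q$, and set

$$
\boldsymbol\Phi=[\operatorname{Re}\mathbf v,\ \operatorname{Im}\mathbf v,\ \mathbf 0,\dots,\mathbf 0]^T.
\tag{12}
$$

This design does not depend on the SNR. By (6) and (7), the eigenvalues of $\mathbf C_q-\mathbf I$ satisfy

$$
\lambda_1-\lambda_2\ge x_q\triangleq w_qS\rho_q^2,\qquad\lambda_2\ge0,\qquad\lambda_i=0\ \text{ for } i\ge3.
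\tag{13}
$$

The eigenvalue $\lambda_2$ can be harmful, because it contaminates the estimate of the noise level. The next theorem shows when the gap in (13) compensates for it.

**Theorem 2.** *Let $M\ge3$ and $g_M\triangleq1+\frac1{M(M-2)}$. For any candidates and weights, the design (12) satisfies, for each $q$,*

$$
D(\mathbf C_q)\ge d_M(x_q)\qquad\text{if }x_q\le M-2,
\tag{14}
$$

$$
D(\mathbf C_q)\ge d_M(x_q/g_M)\qquad\text{for every }x_q.
\tag{15}
$$

*Proof.* Write $x=x_q$, $y_i=1/(1+\lambda_i)$ and $Y=\sum_iy_i$. From (2),

$$
2\frac{\partial D}{\partial\lambda_i}=y_i-\frac{My_i^2}Y.
$$

This is nonnegative for $i=1$, since $y_1$ is the smallest of the $y_i$. Lowering $\lambda_1$ to $\lambda_2+x$ therefore cannot increase $D$.

It remains to consider the eigenvalues $(x+u,u,0,\dots,0)$ with $u\ge0$. Along this path $Y=M-2+y_1+y_2$, and

$$
2Y\frac{dD}{du}=(M-2)\big[y_1(1-y_1)+y_2(1-y_2)\big]-(y_2-y_1)^2.
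$$

Here $y_1(1-y_1)=(x+u)y_1^2\ge xy_1^2$, and $0\le y_2-y_1=xy_1y_2\le xy_1$. Hence

$$
2Y\frac{dD}{du}\ge xy_1^2(M-2-x).
$$

If $x\le M-2$, the minimum is at $u=0$, where $D=d_M(x)$. This proves (14).

For (15), delete the nonnegative term $i=2$ from the sum in (2). This gives $D(\mathbf C_q)\ge d_{M-1}(\lambda_1)\ge d_{M-1}(x)$. Since $g_M\kappa_{M-1}=\kappa_M$ and $g_M\ge1$, (4) yields

$$
\frac d{ds}d_{M-1}(g_Ms)=\frac{g_M\kappa_Ms}{2(1+g_Ms)(1+\kappa_Ms)}\ge d_M'(s).
$$

Integrating from $0$ to $x/g_M$ gives $d_{M-1}(x)\ge d_M(x/g_M)$. ∎

**Remark 1:** For even $M$, only two types of device are needed. Multiply $\mathbf v$ by a phase so that $\operatorname{Re}(\mathbf v^T\mathbf v)=0$, which preserves (7). Then use $M/2$ copies each of $\sqrt{2/M}\operatorname{Re}\mathbf v$ and $\sqrt{2/M}\operatorname{Im}\mathbf v$. All rows have norm $1/\sqrt M$, and (13) holds. This is the hardware arrangement of the Fully-Correlated detector of [1], with different vectors and a different test.

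### B. Converse for All Designs and Detectors

We next show that orthogonal subspaces are least favorable in the range of (14).

**Theorem 3.** *Let $M\ge2$, and suppose that the column spaces of the $\mathbf H_q$ are mutually orthogonal. For every design there are $w_q\ge0$ with $\sum_qw_q\le1$ such that*

$$
D(\mathbf C_q)\le d_M(w_qS\rho_q^2)
$$

*for each $q$ that satisfies $K_q=1$ or $w_qS\rho_q^2\le1$.*

*Proof.* Let $\mathbf P_q$ be the orthogonal projection onto the column space of $\mathbf H_q$, and put $w_q=\|\boldsymbol\Phi\mathbf P_q\|_F^2$. Orthogonality gives $\sum_qw_q\le1$. The eigenvalues of $\mathbf C_q-\mathbf I$ satisfy

$$
\sum_i\lambda_i=S\|\boldsymbol\Phi\mathbf P_q\mathbf H_q\|_F^2\le x\triangleq w_qS\rho_q^2.
$$

If $K_q=1$, at most one eigenvalue is nonzero, and the claim follows from (3).

Suppose instead that $x\le1$. Put $\tau=(1+x)/(1+\kappa_Mx)$, which is the minimizer in (2) for the eigenvalues $(x,0,\dots,0)$. Let $f(\lambda)=\chi\big(\tau/(1+\lambda)\big)$. Since $\tau\ge1$,

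$$
f''(\lambda)=\frac{2\tau-1-\lambda}{(1+\lambda)^3}\ge0\qquad\text{for }0\le\lambda\le1.
$$

Since $\kappa_M\ge1/2$, we also have

$$
f(x)-f(0)=\log(1+x)-\frac x{1+\kappa_Mx}\ge\log(1+x)-\frac{2x}{2+x}\ge0.
$$

The convex function $\sum_if(\lambda_i)$ on the simplex $\{\lambda_i\ge0,\ \sum_i\lambda_i\le x\}$ is largest at a vertex. Therefore

$$
2D(\mathbf C_q)\le\sum_if(\lambda_i)\le f(x)+(M-1)f(0)=2d_M(x).\qquad∎
$$

**Corollary 1.** *For $M\ge3$ and every $Q$,*

$$
\Gamma_{M,Q}(S)=Q\qquad\text{if }\ \frac{\sigma_x^2}{\sigma_0^2}\le\Big(1-\frac2M\Big)Q.
$$

*At every SNR,*

$$
Q\le\Gamma_{M,Q}(S)\le Q\Big(1+\frac1{M(M-2)}\Big).
$$

*Proof.* Theorem 2 with $w_q=1/Q$ gives the upper bounds. For the lower bound, apply Theorem 3 to $Q$ orthogonal lines and choose an index with $w_q\le1/Q$. ∎

**Remark 2:** For $M\ge3$ and $S\le Q$, the answer does not rely on one-dimensional candidates. Theorems 2 and 3 show that every orthogonal family with $\rho_q=1$ has optimal exponent exactly $d_M(S/Q)$, whatever its other singular values.

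### C. Special Case of Two Devices

For $M\ge3$, the design (12) leaves an output direction that contains only noise. With two devices there need not be such a direction, and the penalty can be much larger.

**Theorem 4.** *Let $Q\ge2$ and $\beta\triangleq\sin^2(\pi/2Q)$. For every $S>0$,*

$$
\max\Big\{\frac1{Q(1+S/2)},\ \beta\Big\}\le\frac1{\Gamma_{2,Q}(S)}\le\min\Big\{\frac1Q,\ \beta+\frac2{\sqrt S}\Big\}.
\tag{16}
$$

*In particular, $\Gamma_{2,Q}(S)\to Q$ as $S\to0$, and $\Gamma_{2,Q}(S)\to1/\beta$ as $S\to\infty$.*

*Proof.* The function $D$ is unchanged when its argument is multiplied by a positive scalar. For $M=2$ this gives

$$
D(\mathbf C_q)=d_2(\gamma_q),\qquad\gamma_q\triangleq\frac{\lambda_1-\lambda_2}{1+\lambda_2}.
$$

It therefore suffices to bound $\min_q\gamma_q/S$.

The design (12) with equal weights has $\lambda_1-\lambda_2\ge S/Q$. It also has $\lambda_2\le S/2$, because $\lambda_1+\lambda_2\le S$. This gives the first lower bound.

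For the second, we use the zone theorem of Jiang and Polyanskii [17]; see also [9, Theorem 1.1]. It states that for real unit vectors $\mathbf u_1,\dots,\mathbf u_Q$, some real unit vector $\mathbf a$ has $(\mathbf a^T\mathbf u_q)^2\ge\beta$ for all $q$. Take $\mathbf u_q$ to be a leading eigenvector of $\boldsymbol\Sigma_q$, and let both devices equal $\mathbf a/\sqrt2$. Then $\lambda_2=0$ and $\lambda_1\ge S\beta$.

The first upper bound follows from Theorem 3. It implies the second when $S\le1$, so assume $S>1$. Take $N=2$, $\varepsilon=S^{-1/2}$, and

$$
\boldsymbol\Sigma_q=(1-\varepsilon)\mathbf u_q\mathbf u_q^T+\varepsilon\mathbf I,\qquad\mathbf u_q=\big(\cos(\pi q/Q),\ \sin(\pi q/Q)\big)^T.
$$

For an arbitrary design, let $1-\delta\ge\delta$ be the eigenvalues of $\boldsymbol\Phi^T\boldsymbol\Phi$, and let $\mathbf a$ be a leading unit eigenvector. The lines spanned by the $\mathbf u_q$ are spaced by $\pi/Q$, so $(\mathbf a^T\mathbf u_q)^2\le\beta$ for some $q$. For this $q$,

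$$
\lambda_1\le S\operatorname{trace}(\boldsymbol\Phi^T\boldsymbol\Phi\boldsymbol\Sigma_q)\le S(\beta+\delta+\varepsilon).
$$

Also $\lambda_2\ge S\varepsilon\delta$, since $\boldsymbol\Sigma_q\succeq\varepsilon\mathbf I$. Consequently,

$$
\gamma_q\le S(\beta+\varepsilon)+\frac{S\delta}{1+S\varepsilon\delta}\le S\beta+S\varepsilon+\frac1\varepsilon=S\beta+2\sqrt S.\qquad∎
$$

## V. Compressive Detection with Several Modes

At high SNR, a design dedicated to one subspace can gain by spreading its energy over several modes; see [1] and, for radar, [18]. We now compare with the best such design.

When $\sigma_0$ is known, Stein's lemma gives the optimal exponent

$$
D_0(\mathbf C)\triangleq\frac12\sum_{i=1}^M\chi\Big(\frac1{1+\lambda_i}\Big)\ \ge\ D(\mathbf C).
$$

It is attained for all $q$ at once by running $Q$ likelihood ratio tests, each of level $\alpha/Q$. Note that $D_0$ increases with each $\lambda_i\ge0$. The best exponent when both $q$ and $\sigma_0$ are known is

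$$
E_q(S)\triangleq\max_{\boldsymbol\Phi}D_0(\mathbf I+S\boldsymbol\Phi\boldsymbol\Sigma_q\boldsymbol\Phi^T).
$$

**Theorem 5.** *Let $K=\max_qK_q$ and $M\ge2K$. For any candidates, weights and $S>0$, there is a design such that, for all $q$,*

$$
D_0(\mathbf C_q)\ge E_q(w_qS),\qquad D(\mathbf C_q)\ge\Big(1-\frac KM\Big)E_q(w_qS).
\tag{17}
$$

*Conversely, if the subspaces are mutually orthogonal, then for every design there are $w_q\ge0$ with $\sum_qw_q\le1$ and $D_0(\mathbf C_q)\le E_q(w_qS)$ for all $q$.*

*Proof.* For the converse, take $w_q=\|\boldsymbol\Phi\mathbf P_q\|_F^2$ as in Theorem 3, and use $\boldsymbol\Phi\mathbf P_q/\sqrt{w_q}$ in the definition of $E_q(w_qS)$. If $w_q=0$, both sides vanish. We prove (17) in four steps.

*Step 1: energy targets.* Let $\rho_{q1}\ge\dots\ge\rho_{qK_q}$ be the singular values of $\mathbf H_q$, with left singular vectors $\mathbf u_{qj}$. Let $\boldsymbol\Phi_q$ attain $E_q(w_qS)$, and let $\nu_{q1}\ge\dots\ge\nu_{qK_q}$ be the eigenvalues of $\mathbf A_q=\mathbf H_q^T\boldsymbol\Phi_q^T\boldsymbol\Phi_q\mathbf H_q$. The trace inequality for symmetric matrices gives

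$$
\sum_j\frac{\nu_{qj}}{\rho_{qj}^2}\le\operatorname{trace}\big(\mathbf A_q(\mathbf H_q^T\mathbf H_q)^{-1}\big)=\|\boldsymbol\Phi_q\mathbf P_q\|_F^2\le1.
$$

So the numbers $t_{qj}\triangleq w_q\nu_{qj}/\rho_{qj}^2$ have total sum at most one. Discard the modes with $t_{qj}=0$. Relabel the others so that $t_{q1}\ge\dots\ge t_{qr_q}>0$, and set $t_{q,r_q+1}=0$.

*Step 2: a common matrix.* For $\mathbf V\in\mathbb C^{K\times N}$, let $\Delta_{qj}(\mathbf V)$ be the Hermitian Gram determinant of $\mathbf V\mathbf u_{q1},\dots,\mathbf V\mathbf u_{qj}$. By the Cauchy–Binet formula, it is a sum of squared moduli of polynomials. On each complex line, its logarithm is therefore subharmonic or identically $-\infty$. Maximize

$$
\sum_{q,j}(t_{qj}-t_{q,j+1})\log\Delta_{qj}(\mathbf V)-\|\mathbf V\|_F^2,
$$

omitting terms with zero coefficient. This objective is finite for generic $\mathbf V$. As in Theorem 1, a maximizer exists, and scaling gives $\|\mathbf V\|_F^2=\sum_{q,j}t_{qj}\le1$.

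Fix $q$. Since $\Delta_{qr_q}(\mathbf V)>0$, we can factor $\mathbf V[\mathbf u_{q1},\dots,\mathbf u_{qr_q}]=\mathbf O\mathbf R$. Here $\mathbf O$ has orthonormal columns $\mathbf o_j$, and $\mathbf R$ is upper triangular with positive diagonal.

Moving along the line $\mathbf V+(\zeta-R_{jj})\mathbf o_j\mathbf u_{qj}^T$ replaces $R_{jj}$ by $\zeta$ and changes no other entry of $\mathbf R$. On this line, the squared Frobenius norm is $|\zeta|^2$ plus a constant. Since $\Delta_{qk}=\prod_{l\le k}|R_{ll}|^2$, the objective equals $t_{qj}\log|\zeta|^2-|\zeta|^2$ plus a subharmonic function. Lemma 2 with $c=0$ gives $R_{jj}^2\ge t_{qj}$.

*Step 3: known variance.* Form $\boldsymbol\Phi$ by stacking $\operatorname{Re}\mathbf V$, $\operatorname{Im}\mathbf V$ and $M-2K$ zero rows. Then $\|\boldsymbol\Phi\mathbf y\|=\|\mathbf V\mathbf y\|$ for real $\mathbf y$. So the distance from $\boldsymbol\Phi\mathbf u_{qj}$ to the real span of its predecessors is at least $R_{jj}$. Consequently, the triangular QR factor $\mathbf T$ of $\boldsymbol\Phi[\rho_{q1}\mathbf u_{q1},\dots,\rho_{qr_q}\mathbf u_{qr_q}]$ has

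$$
T_{jj}^2\ge\rho_{qj}^2t_{qj}=w_q\nu_{qj}.
$$

Weyl's majorant theorem [14] applies to any $f$ for which $u\mapsto f(e^u)$ is convex and increasing. It states that the sum of $f$ over the singular values of a square matrix is at least the sum of $f$ over the moduli of its eigenvalues. The function $f(s)=\chi\big(1/(1+Ss^2)\big)$ qualifies, because $sf'(s)=2\big(Ss^2/(1+Ss^2)\big)^2$ is positive and increasing.

The eigenvalues of $\mathbf T$ are its diagonal entries. Restoring the discarded modes, and rescaling $\boldsymbol\Phi$ to unit Frobenius norm, can only increase $D_0$. Thus

$$
2D_0(\mathbf C_q)\ge\sum_j\chi\Big(\frac1{1+Sw_q\nu_{qj}}\Big)=2E_q(w_qS).
$$

*Step 4: unknown variance.* Put $p_i=\lambda_i/(1+\lambda_i)$ and $\bar p=\sum_ip_i/M$. Expanding the logarithms gives

$$
2D_0=\sum_{k\ge2}\frac1k\sum_ip_i^k,\qquad2D=\sum_{k\ge2}\frac1k\Big(\sum_ip_i^k-M\bar p^{\,k}\Big).
$$

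At most $K$ of the $p_i$ are nonzero, so Hölder's inequality gives $M\bar p^{\,k}\le(K/M)^{k-1}\sum_ip_i^k$. Hence $D\ge(1-K/M)D_0$. ∎

## VI. Examples

The first example compares our design with that of [1]. Take $Q>M$ orthogonal lines with $\rho_q=1$, in dimension $N\ge Q+M$. Give them distinct prior probabilities $\pi_1>\dots>\pi_Q>0$. The design of [1] uses the $M_1$ strongest and $M-M_1$ weakest eigenvectors of $\sum_q\pi_q\boldsymbol\Sigma_q$. It therefore has $\mathbf C_q=\mathbf I$ for every $q>M_1$.

With that design, the average detection probability of any valid detector is at most $\alpha+\pi_1+\dots+\pi_{M_1}$, at every SNR and every $N_b$. For nearly uniform priors this is about $\alpha+M_1/Q$, however large $N$ is. The design (12) with equal weights has $\lambda_2=0$ here, and achieves the optimal exponent $d_M(S/Q)>0$ for every candidate.

The second example evaluates the penalty for $Q=50$, the largest union simulated in [1]. The entries are rounded values from Corollary 1 and Theorem 4.

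| Devices | Penalty at low SNR | Proved exact for $\sigma_x^2/\sigma_0^2$ up to | Penalty at high SNR |
|---|---|---|---|
| $M=2$ | tends to 17.0 dB | limits only | tends to 30.1 dB |
| $M=3$ | 17.0 dB | 12.2 dB | 17.0 to 18.2 dB |
| $M=4$ | 17.0 dB | 14.0 dB | 17.0 to 17.5 dB |
| $M=8$ | 17.0 dB | 15.7 dB | 17.0 to 17.1 dB |

## VII. Conclusion

We have bounded the miss exponent of compressive detection on a finite union, over all fixed designs and all valid detectors. With at least three devices, the worst-case cost of $Q$ candidates with equally strong leading modes is exactly $10\log_{10}Q$ dB up to an SNR of $(1-2/M)Q$. At any SNR it is at most 1.25 dB more. With two devices, the high-SNR penalty grows quadratically in $Q$.

Two questions remain open. We do not know whether $\Gamma_{M,Q}(S)=Q$ at every SNR when $M\ge3$. Our designs are also specified as global maximizers of explicit functions such as (11), and we have not bounded the cost of computing them.
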